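# MINIMAX BOUNDARY KERNELS FOR NONPARAMETRIC CURVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

We determine how accurately a regression function, or its derivative of order $\nu<p$, can be estimated at a distance of $q$ bandwidths from the end of the data. The design is equally spaced, the errors are Gaussian, the function lies in a known Sobolev ball of integer order $p$, and squared error is integrated over the position of the boundary. For every $q$, the asymptotic minimax constant $R(q)$ among all estimators is the value of a strictly convex problem, whose solution is a boundary kernel depending on the bandwidth only by scaling. As $q\to\infty$, the excess of $R(q)$ over Pinsker's constant is asymptotic to an explicit multiple of $q^{-3}$ if $p\ge2$, and of $q^{-2}$ if $p=1$. For fixed $\nu$ and $p\to\infty$, the pseudospline kernels of Messer and Goldstein are efficient uniformly in $q$, and the boundary layer has an explicit limiting shape.

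*AMS subject classifications.* 62G08, 62C20, 62M20.
*Key words and phrases.* Boundary kernel, minimax risk, fixed lag smoothing, Green's function, Wiener–Hopf equation.

## 1. Introduction.

A kernel estimate of a curve must change its shape as the point of estimation approaches the end of the data. Many ways of doing this preserve the rate of convergence, and one would like to know which is best and how much accuracy is necessarily lost. Integrated mean squared error over a fixed interval is a poor guide, since its leading term is usually determined by the interior alone.

We therefore let the boundary move. Suppose the curve is estimated at a fixed distance behind the last observation, and the squared error is integrated over the position of that observation. This is also the loss incurred when a trend is reported with a fixed delay while the data arrive. Under this criterion boundary kernels have an exact optimality theory, with the following features:

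1. At each distance from the boundary there is a unique best kernel, and no estimator, linear or not, has an asymptotically smaller maximum risk.
2. These kernels depend on the bandwidth by scaling, and deform continuously into Pinsker's kernel.
3. The effect of the boundary on the minimax risk never vanishes. It decays like a power of the distance, and both the power and the constant can be found.
4. As the order grows, the kernels of Messer and Goldstein (MG) (1993) become efficient at all distances simultaneously, with a single bandwidth.

Optimal boundary kernels were first sought within families specified by moment, support and smoothness conditions; see Gasser and Müller (1979), Gasser, Müller and Mammitzsch (1985), Müller (1991) and Sidorenko and Riedel (2018). Minimax properties among linear estimators at a single boundary point, over Taylor or Hölder classes, are studied by Cheng, Fan and Marron (1997), Gao (2018) and Armstrong and Kolesár (2020). MG took another route. From the Green's function of a smoothing spline they obtained kernels of every order, in closed form, whose boundary terms scale with the bandwidth and decay exponentially. These did well in a numerical comparison, but were not shown to be optimal. Exact constants among all estimators, when the entire sample may be used, go back to Pinsker (1980) and Nussbaum (1985).

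There is also related work on filtering. Khasminskii and Liptser (2002) and Goldentayer and Liptser (2002) obtain optimal rates for on-line regression, and Golubev and Pinsker (1984) study minimax extrapolation. For a stationary signal with known spectrum, estimation with a fixed delay was solved by Wiener (1949). The error at zero delay is given by Yovits and Jackson (1955), and its dependence on the delay is examined by Venkat, Weissman, Carmon and Shamai (2016). Saddle points over classes of spectra are the subject of robust filtering [Vastola and Poor (1984), Kassam and Poor (1985)].

Our first theorem combines that saddle point idea with Pinsker's use of Gaussian priors. The main difficulty lies in item 3, where the worst curve is allowed to change with the delay. It leads to an obstacle problem for a Wiener–Hopf operator, which we solve explicitly.

We consider the model

$$y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}$$

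with independent $N(0,\sigma^2)$ errors. Fix integers $0\le\nu<p$ and put $d=p-\nu$. The function $f$ belongs to

$$\mathcal F=\Big\{f\in W_2^p[0,1]:\ \int_0^1 f^2\le L,\ \int_0^1 (f^{(p)})^2\le L\Big\},$$

and distances are measured in units of

$$b=\big(\sigma^2/(nL)\big)^{1/(2p+1)}.$$

For $0\le q\le\infty$, an estimator $\tilde f(x)$ of $f^{(\nu)}(x)$ has *delay* $qb$ if it is a measurable function of $x$ and of those $y_i$ with $x_i\le x+qb$. The minimax risk among such estimators is

$$r_n(q)=\inf_{\tilde f}\ \sup_{f\in\mathcal F}\ E\int_b^1\big(\tilde f(x)-f^{(\nu)}(x)\big)^2dx. \tag{2}$$

The interval $[0,b)$ is left out because almost no data may be available there.

The kernels are defined in Section 2. Section 3 states their optimality and the law of decay. Section 4 relates them to the Green's function of a smoothing spline, and Section 5 gives numerical values. All proofs are in Section 6.

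## 2. Definition of the kernel.

In this section we give the problem which determines the kernel, and its value in the two extreme cases.

**2.1. The general problem.** Write $dm=d\omega/2\pi$,

$$\hat k(\omega)=\int k(t)e^{-i\omega t}dt,\qquad \check G(t)=\int G(\omega)e^{i\omega t}dm,$$

and let $\|\cdot\|$ be the $L^2$ norm for Lebesgue measure. Let $\mathcal K_q$ be the set of real $k\in L^2(\mathbb R)$ which vanish for $t<-q$. Define

$$A(k)=\operatorname*{ess\,sup}_{\omega}\frac{|(i\omega)^\nu-\hat k(\omega)|^2}{\omega^{2p}},\qquad J(k)=\|k\|^2+A(k),\qquad R(q)=\inf_{k\in\mathcal K_q}J(k). \tag{3}$$

The two terms of $J$ represent variance and maximum squared bias. The infimum is finite, since $J(k^0)<\infty$ for any bounded $k^0$ supported on $[0,1]$ with $\int(-t)^jk^0(t)dt=\nu!\,1\{j=\nu\}$ for $0\le j<p$.

**PROPOSITION 2.1.** *The infimum in* (3) *is attained by a unique kernel* $k_q$. *The function* $R$ *is continuous and nonincreasing on* $[0,\infty]$, *and*
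$$\|k_q-k_{q'}\|^2\le|R(q)-R(q')|.$$

When the data end at $x^*$, the resulting variable kernel is

$$b^{-\nu-1}k_{(x^*-x)/b}\big((x-t)/b\big).$$

It is obtained by scaling one fixed function of two variables, as MG require of a kernel. We do not have a closed form for $k_q$ when $0<q<\infty$.

The dilation $k^{[\beta]}(t)=\beta^{-\nu-1}k(t/\beta)$ multiplies $\|k\|^2$ by $\beta^{-2\nu-1}$ and $A(k)$ by $\beta^{2d}$. Hence

$$R(q)=\inf_{\beta>0}\big\{\beta^{2d}+\beta^{-2\nu-1}V(q/\beta)\big\},\qquad V(q)=\inf\{\|k\|^2:k\in\mathcal K_q,\ A(k)\le1\}. \tag{4}$$

**2.2. The cases $q=\infty$ and $q=0$.** Throughout, let

$$u=|\omega|^d,\qquad\lambda=(1-u)_+ .$$

For $q=\infty$ the second problem in (4) may be solved at each frequency separately. The solution is Pinsker's filter $\hat k=(i\omega)^\nu\lambda$, and

$$V(\infty)=\frac{2d^2}{\pi(2\nu+1)(p+\nu+1)(2p+1)}. \tag{5}$$

The minimizing dilation and the minimum are

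$$\beta_*=\Big(\frac{d}{\pi(p+\nu+1)(2p+1)}\Big)^{1/(2p+1)},\qquad R(\infty)=\frac{2p+1}{2d}\,\beta_*^{-2\nu-1}V(\infty). \tag{6}$$

At the other extreme we have a version of the Yovits–Jackson formula, which is used only in Section 5.

**PROPOSITION 2.2.** *If* $k\in\mathcal K_0$ *and* $S=1-\hat k$, *then*

$$\|k\|^2\ge\int\big(|S|^2-1-\log|S|^2\big)dm, \tag{7}$$

*with equality when* $S$ *is outer in the lower half plane. For* $\nu=0$, $V(0)=4p^2/(\pi(2p+1))$.

## 3. Properties of the kernel.

The first theorem shows that $k_q$ is asymptotically minimax among all estimators having the same delay.

**THEOREM 3.1.** *In the model* (1), *with* $p,\nu,L,\sigma$ *fixed and* $n\to\infty$,

$$r_n(q)=Lb^{2d}\big(R(q)+o(1)\big),$$

*uniformly in* $0\le q\le\infty$. *For each* $k\in\mathcal K_q$ *with* $J(k)<\infty$ *there are linear estimators of delay* $qb$ *with maximum risk at most* $Lb^{2d}(J(k)+o(1))$. *They use truncations of* $k$, *except on a set of* $x$ *whose length tends to zero.*

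The next theorem is our main result. It gives the exact cost of a distant boundary.

**THEOREM 3.2.** *Let* $p$ *and* $\nu$ *be fixed and* $q\to\infty$. *If* $p\ge2$, *then*

$$\frac{R(q)}{R(\infty)}-1\sim\frac{(p-\nu)(2\nu+1)(p+\nu+1)\log2}{3\pi}\Big(\frac{\beta_*}{q}\Big)^3. \tag{8}$$

*If* $p=1$, *so that* $\nu=0$, *then*

$$\frac{R(q)}{R(\infty)}-1\sim\frac12\Big(\frac{\beta_*}{q}\Big)^2. \tag{9}$$

REMARK 1. It follows that $R(q)>R(\infty)$ for all finite $q$. Thus Pinsker's bound can be reached with delay $q_nb$ if and only if $q_n\to\infty$. To come within a factor $1+\epsilon$ of it requires a delay of order $\epsilon^{-1/3}b$ for $p\ge2$, and $\epsilon^{-1/2}b$ for $p=1$.

REMARK 2. A compactly supported kernel feels the boundary only over a finite range, and the pseudospline kernel forgets it exponentially fast. By (8) and (9), neither behavior is possible for the maximum risk of a method which attains Pinsker's bound in the interior.

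## 4. The Green's function.

We now compare $k_q$ with the pseudospline kernel. Let $K(x,t)$, $x,t\ge0$, be the function in equation (6) of MG, with bandwidth 1 and with the terms belonging to the far endpoint deleted. As a function of $t$ it decays exponentially and satisfies

$$(-1)^p\partial_t^{2p}K+K=\delta_x,\qquad \partial_t^jK(x,0)=0,\quad p\le j<2p.$$

It is therefore the reproducing kernel of $W_2^p[0,\infty)$ for the squared norm $\int g^2+\int(g^{(p)})^2$. Put

$$k^s_q(t)=(-1)^\nu\,\partial_x^\nu K(q,q+t)\,1\{t\ge-q\},\qquad\Gamma(q)=\partial_x^\nu\partial_t^\nu K(q,q).$$

Then $k_q^s$ is the pseudospline kernel at distance $q$ from the boundary, in our orientation. At bandwidth $\beta b$ and distance $qb$ it becomes $k^s_{q,\beta}=(k^s_{q/\beta})^{[\beta]}$.

Let $\omega_j=\exp(i\pi(2j+1)/2p)$ and

$$H(\omega)=\prod_{j=0}^{p-1}\frac{\omega}{\omega-\omega_j}.$$

For real $\omega$ we have $|H|^2=\omega^{2p}/(1+\omega^{2p})$. Also $\check H=\delta+h$, where $h$ vanishes for $t<0$ and is a sum of damped exponentials for $t>0$. Let $N_q$ be the Fourier transform of $(-1)^\nu h^{(\nu)}(-t)1\{t<-q\}$. The following is Wiener's formula in the present setting.

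**PROPOSITION 4.1.** *For* $0\le q<\infty$,

$$\hat k^s_q=\frac{(i\omega)^\nu}{1+\omega^{2p}}+HN_q,\qquad\Gamma(q)=\int\frac{\omega^{2\nu}}{1+\omega^{2p}}dm+\int_q^\infty h^{(\nu)}(t)^2dt. \tag{10}$$

For $q=\infty$ we take (10) as the definition. The next theorem says that a single bandwidth makes the pseudospline kernel of high order nearly optimal everywhere.

**THEOREM 4.2.** *Fix* $\nu$ *and let* $\beta_p=p^{-(\nu+4)/(p-\nu)}$. *For all* $p\ge\nu+2$ *and* $0\le q\le\infty$,

$$1\le\frac{J(k^s_{q,\beta_p})}{R(q)}\le1+C(\nu)\frac{\log p}{p},\qquad\Big|\frac{R(q)}{\Gamma(q)}-1\Big|\le C(\nu)\frac{\log p}{p}.$$

For large $p$ the boundary layer has width of order $pb$, and on that scale it has a limit.

**THEOREM 4.3.** *Fix* $\nu$ *and* $s>0$, *and let* $\rho>1$ *solve*

$$\rho\tanh(\pi s\rho/2)=1. \tag{11}$$

*Then as* $p\to\infty$, *both* $R(ps)$ *and* $\Gamma(ps)$ *converge to* $\rho^{2\nu+1}/((2\nu+1)\pi)$.

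REMARK. MG noted that the interior variance constant of their kernel tends to $1/((2\nu+1)\pi)$. Theorem 4.3 shows that, in this limit, the boundary multiplies the best possible risk by exactly $\rho^{2\nu+1}$. Here and in Theorem 3.2, the limit in $n$ is taken first.

## 5. Numerical results.

Let $\nu=0$ and $q\in\{0,\infty\}$. By (4), the efficiency of $k\in\mathcal K_q$ at its best bandwidth is

$$\frac{R(q)}{\min_\beta J(k^{[\beta]})}=\Big(\frac{V(q)}{\|k\|^2A(k)^{1/2p}}\Big)^{2p/(2p+1)}.$$

For the pseudospline kernel at $q=0$, (10) gives $1-\hat k=H$. Hence $A=1$, and (7) gives $\|k\|^2=(1-1/2p)/\sin(\pi/2p)$. At $q=\infty$ we have $A=1/4$, and $\|k\|^2$ is smaller by the factor $2p$. The efficiencies are as follows.

| $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $q=0$ | 0.90 | 0.97 | 0.98 | 0.99 |
| $q=\infty$ | 0.90 | 0.92 | 0.94 | 0.95 |

For comparison take $p=2$ and $q=0$. The local linear kernel with triangular weights, $6(1-t)(1-2t)$ on $[0,1]$, has $\|k\|^2=24/5$ and $A=(1/20)^2$, so its efficiency is 0.96. The endpoint form of the boundary corrected quartic kernel, $60t^2(1-t)^2(4-7t)$, has $\|k\|^2=600/77$ and $A=(3/28)^2$, so its efficiency is 0.48.

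In the limit of Theorem 4.3 with $\nu=0$, the minimax risk exceeds its interior value by 100%, 10% and 1% at $s=0.17$, $0.88$ and $1.67$, respectively.

## 6. Proofs of Theorems.

We write $D=(i\omega)^\nu$ and $x_-=\max(-x,0)$. A tempered function $G$ of the frequency has *lag* $q$ if $\check G$ is supported in $[-q,\infty)$. The letters $c,C$ denote positive constants which may change from line to line.

Let $\mathcal S$ be the convex set of even, nonnegative, continuous, compactly supported $\varphi$ with $\int\omega^{2p}\varphi\,dm<1$. Then

$$J(k)=\sup_{\varphi\in\mathcal S}J_\varphi(k),\qquad J_\varphi(k)=\|k\|^2+\int|D-\hat k|^2\varphi\,dm. \tag{12}$$

In particular $A$ is convex and $J$ is weakly lower semicontinuous.

**LEMMA 6.1.** *Let* $k\in\mathcal K_q$ *with* $J(k)<\infty$. *There is* $P\in\mathcal K_q$ *with*

$$P^{(p)}=\delta^{(\nu)}-k,\qquad\|\hat P\|_\infty^2=A(k). \tag{13}$$

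*For each* $\eta>0$ *there is a compactly supported pair* $(k_1,P_1)$ *in* $\mathcal K_q$ *satisfying* (13), *with* $J(k_1)\le J(k)+\eta$.

PROOF. Put $\hat P=(D-\hat k)/(i\omega)^p$. This is bounded, and square integrable because $d\ge1$. On $t<-q$ the function $P$ is a square integrable polynomial, and so vanishes.

Given $\epsilon>0$, choose a real $\chi\in C_c^\infty$, equal to 1 near 0, with $\int|\hat\chi|dm\le1+\epsilon$. A mollification of $\frac12 1_{[-1,1]}*1_{[-1-\epsilon,1+\epsilon]}$ will do, by the Cauchy–Schwarz inequality. Let $P_1(t)=\chi(t/T)P(t)$ and $k_1=\delta^{(\nu)}-P_1^{(p)}$. Then $\|\hat P_1\|_\infty\le(1+\epsilon)\|\hat P\|_\infty$. Since $P$ belongs to $W_2^p$ on $|t|>1$, Leibniz's rule gives $k_1\to k$ in $L^2$ as $T\to\infty$. □

PROOF OF PROPOSITION 2.1. A minimizer exists by weak compactness. Convexity of $A$ gives $J(k)\ge R(q)+\|k-k_q\|^2$ on $\mathcal K_q$. Since the spaces $\mathcal K_q$ increase, this proves uniqueness and the stated inequality, and $R$ is nonincreasing.

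If $q_j\downarrow q$, any weak limit point of $k_{q_j}$ lies in $\mathcal K_q$, which proves right continuity. Left continuity at finite $q$ follows by using $k_q^{[\beta]}$ with $\beta\uparrow1$. Continuity at infinity follows from Lemma 6.1. □

PROOF OF PROPOSITION 2.2. Let $j=\operatorname{Re}\hat k+\log|S|$. Then

$$|\hat k|^2=(|S|^2-1-\log|S|^2)+2j,$$

so $j_+$ is integrable. Jensen's inequality in the lower half plane gives

$$s\,j(-is)\le\frac1\pi\int\frac{s^2}{s^2+\omega^2}\,j(\omega)\,d\omega,$$

with equality for outer $S$. As $s\to\infty$ the left side is $O(s|\hat k(-is)|^2)=o(1)$. This proves (7) and the case of equality.

Under the constraint $|S|\le|\omega|^p$, the integrand in (7) is smallest for $|S|=\min(1,|\omega|^p)$, and its integral is then $4p^2/(\pi(2p+1))$. The outer function with this modulus can be normalized to have $\log S\in H^2$. Since $\operatorname{Re}\log S\le0$, we have $|1-S|\le|\log S|$. Thus $1-S$ is the transform of a kernel in $\mathcal K_0$, which attains the bound. □

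PROOF OF THEOREM 3.1. It is enough to treat fixed $q$. Uniformity then follows because $r_n$ is monotone and $R$ is continuous on $[0,\infty]$.

*Upper bound.* By Lemma 6.1 and a diagonal argument we may suppose that $k$ and $P$ are supported in $[-T,T]$. Let $Y(t)=y_i$ for $x_i\le t<x_i+1/n$. For $(T+1)b\le x\le1-Tb$ put

$$\tilde f(x)=b^{-\nu}\int k(t)Y(x-bt)\,dt.$$

This has delay $qb$. By the Cauchy–Schwarz inequality on each cell, its variance is at most $\sigma^2\|k\|^2/(nb^{2\nu+1})=Lb^{2d}\|k\|^2$.

On $\mathcal F$ we have $\|EY-f\|\le\|f'\|/n\le C/n$, the first norm being taken over $[1/n,1]$. Replacing $EY$ by $f$ therefore changes the bias by $O(b^{-\nu}/n)=o(b^d)$ in $L^2$. By (13),

$$f^{(\nu)}(x)-b^{-\nu}\int k(t)f(x-bt)\,dt=b^d\int P(t)f^{(p)}(x-bt)\,dt.$$

Extend $f^{(p)}$ by zero. By Parseval's relation, the squared norm of the right side is at most $Lb^{2d}A(k)$.

The remaining $x\in[b,1]$ form a set of length $O(b)$. There use $k^0$ at bandwidth $\eta b$, with $\eta\le1/2$. The same calculation bounds their contribution by $b^{2d}(C\eta^{2d}+o(1))$. Now let $\eta\to0$ sufficiently slowly.

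*Lower bound.* The function $J_\varphi(k)$ is affine in $\varphi$. It is convex and weakly lower semicontinuous on the weakly compact set $\{k\in\mathcal K_q:\|k\|^2\le R(q)\}$, and exceeds $R(q)$ on the rest of $\mathcal K_q$. By the minimax theorem [Sion (1958)] and (12), for each $\eta>0$ there is $\varphi\in\mathcal S$ with

$$J_\varphi(k)\ge R(q)-\eta\quad\text{for all }k\in\mathcal K_q. \tag{14}$$

Let $Z$ be a centered stationary Gaussian process with spectral measure $\varphi\,dm$, and take the prior $f(x)=\sqrt L\,b^pZ(x/b)$. By the ergodic theorem, $\int_0^1(f^{(p)})^2\to L\int\omega^{2p}\varphi\,dm<L$ and $\int_0^1f^2\to0$. Hence $\Pr(f\in\mathcal F)\to1$.

Fix $x$, and put $\Delta=1/(nb)$ and $t_i=(x-x_i)/b$. Given the observations with $t_i\ge-q$, the variable $f^{(\nu)}(x)$ is normal with variance $Lb^{2d}v$, where

$$v=\min_{(c_i)}\Big\{\int\Big|D-\sum c_ie^{-i\omega t_i}\Big|^2\varphi\,dm+\Delta^{-1}\sum c_i^2\Big\}\le\int\omega^{2\nu}\varphi\,dm.$$

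For the minimizing coefficients let $k=\Delta^{-1}\sum c_i1_{[t_i,t_i+\Delta)}\in\mathcal K_q$. Then $\|k\|^2=\Delta^{-1}\sum c_i^2$, and $\hat k=(1+O(\Delta))\sum c_ie^{-i\omega t_i}$ on the support of $\varphi$. So (14) gives $v\ge R(q)-\eta-O(\Delta)$, uniformly in $x$.

For a normal variable, expected truncated squared error is minimized at the mean. Thus for any estimator of delay $qb$ and any $a>0$,

$$\frac{E\big[(\tilde f(x)-f^{(\nu)}(x))^2\,1\{f\in\mathcal F\}\big]}{Lb^{2d}}\ge E\min(vZ_0^2,a)-a\Pr(f\notin\mathcal F),$$

where $Z_0$ is standard normal. Integrate over $x$. Then let $n\to\infty$, $a\to\infty$ and $\eta\to0$, in that order. □

The cubic law comes from the corners of $\lambda$ at $\omega=\pm1$. The next lemma solves the problem obtained by magnifying one corner. Its variable $x$ is a frequency.

**LEMMA 6.2.** *There are functions* $z$ *and* $\kappa=x_-+g$ *with the following properties.*

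(i) $\check z$ *is supported in* $(-\infty,-1]$, *and* $\kappa$ *has lag* 1.

(ii) $\kappa=z+(x+\operatorname{Re}z)_-$. *In particular,* $\operatorname{Re}g\ge-x_+$.

(iii) $|z|+|g|\le C/(1+|x|)$, *and* $x_-\operatorname{Re}g$ *has compact support.*

(iv) $\displaystyle M:=\int(|\kappa|^2-x_-^2)\,dm=\int(2x_-\operatorname{Re}g+|g|^2)\,dm=\frac{\log2}{6\pi^2}.$

PROOF. Let $\alpha=(\log2)/2\pi$. Using the principal branch, define

$$\Phi(t)=\sqrt2\Big(\frac{t-1}{t+1}\Big)^{i\alpha},\qquad t\in\mathbb C\setminus[-1,1].$$

This function is bounded and analytic. On $(-1,1)$ its boundary values from above and below are $e^{-i\phi}$ and $2e^{-i\phi}$, where $\phi(t)=\alpha\log\{(1+t)/(1-t)\}$. For real $t$ we always use the value from above. Put

$$B(\xi)=\frac1{2\pi}\int_{-1}^1e^{-i\phi(t)-it\xi}dt=\frac1\pi\int_0^1\cos(t\xi+\phi(t))\,dt.$$

Cauchy's formula gives, for $\operatorname{Im}t>0$,

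$$\Phi(t)=\sqrt2-\frac1{2\pi i}\int_{-1}^1\frac{e^{-i\phi(s)}}{s-t}ds=\sqrt2-\int_0^\infty B(\xi)e^{it\xi}d\xi. \tag{15}$$

Define $\psi$ by $\psi''=-B$, $\psi(0)=0$ and $\psi'(0)=\sqrt2$. We have $|\int_0^1t^{-1}\sin(t\xi)dt|<2$ and $\int_0^1t^{-1}\phi\,dt=\alpha\pi^2/4$. Therefore

$$|\psi'(\xi)-\sqrt2|=\frac1\pi\Big|\int_0^1\frac{\sin(t\xi+\phi)-\sin\phi}{t}dt\Big|\le\frac{2+\alpha\pi^2/2}{\pi}<1.$$

So $\psi$ is increasing, and $F=\psi_+$ equals $\psi1\{\xi>0\}$. By (15), the transform $\int F''e^{it\xi}d\xi$ is $\Phi$.

The function $e_0(\xi)=F(\xi)-(\xi+2\alpha)1\{\xi>0\}$ thus has transform

$$-\big(\Phi(t)-1+2i\alpha t\big)/t^2. \tag{16}$$

Since $e^{-i\phi(t)}=1-2i\alpha t+O(t^2)$, this lies in $H^2$ of the upper half plane. Hence $e_0\in L^2$.

Now set $x=-\xi-2\alpha$ and

$$z=\frac1{2\pi}\int_1^\infty\frac{\Phi(t)}{t^2}e^{-it\xi}dt,\qquad\kappa=F+z,\qquad r=\operatorname{Re}z.$$

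The transforms of $F$ and $z$ cancel on $t>1$. Passing from $\xi$ to $x$ reverses the sign of $t$, so (i) holds.

Since $\Phi(-t)=\overline{\Phi(t)}$, the transform of $-2r''$ is $\Phi1\{|t|>1\}$. That is, $-2r''=F''-B=(F+\psi)''$. Consequently $2r+F+\psi-2(\xi+2\alpha)$ is affine. On $\xi>0$ it equals $2(r+e_0)\in L^2$, so it vanishes identically. We conclude that

$$x+r=-(F+\psi)/2,\qquad r=-e_0\ \text{ on }\xi>0.$$

The first identity gives $(x+r)_-=F$, which is (ii).

To bound $z$ for $|\xi|\ge1$, split its integral at $t=1+1/|\xi|$. Bound the first part directly, and integrate the second twice by parts, using $|\Phi^{(j)}(t)|\le C(t-1)^{-j}$. Both parts are $O(1/|\xi|)$. Moreover $g=i\operatorname{Im}z$ for $x<-2\alpha$, and $g=z$ for $x>0$. This proves (iii).

For (iv), observe that $|\kappa|^2-x_-^2$ equals $|z|^2-e_0^2$ for $\xi>0$, and $|z|^2-x_-^2$ for $\xi<0$. Hence

$$2\pi M=\|z\|^2-\|e_0\|^2-8\alpha^3/3.$$

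Since $|\Phi|^2=2$ on $t>1$, Parseval's relation gives $\|z\|^2=1/(3\pi)$. To compute $\|e_0\|^2$, let

$$\Psi(t)=\{\Phi(t)(1+2i\alpha t)-1-2\alpha^2t^2\}/t^4 .$$

This is analytic in the upper half plane and $O(|t|^{-2})$ at infinity. From $\phi=2\alpha(t+t^3/3+\cdots)$, it has a simple pole at 0 with residue $-i(2\alpha+8\alpha^3)/3$. Its principal value integral over the real line is therefore $\pi(2\alpha+8\alpha^3)/3$.

On the real line, the squared modulus of (16) is $t^{-4}1\{|t|>1\}-2\operatorname{Re}\Psi$. Thus

$$\|e_0\|^2=\frac1{3\pi}-\frac{2\alpha+8\alpha^3}{3},$$

and $2\pi M=2\alpha/3$. □

The following bound does not require us to know the optimal kernel.

**LEMMA 6.3.** *If* $\zeta$ *is a Schwartz function and* $\check\zeta$ *vanishes on* $(-q,\infty)$, *then*

$$V(q)-V(\infty)\ge\int\omega^{2\nu}\big\{(|1-\zeta|-u)_+^2-\lambda^2-|\zeta|^2\big\}dm. \tag{17}$$

PROOF. Let $k\in\mathcal K_q$ with $A(k)\le1$. Then $\hat k$ is orthogonal to $D\zeta$, so
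$$\|k\|^2=\int(|\hat k-D\zeta|^2-|D\zeta|^2)dm.$$
Since $|D-\hat k|\le|D|u$, we have $|\hat k-D\zeta|\ge|D|(|1-\zeta|-u)_+$. Subtract $V(\infty)=\int\omega^{2\nu}\lambda^2dm$. □

PROOF OF THEOREM 3.2. We shall show that

$$V(q)-V(\infty)\sim\begin{cases}2d^2Mq^{-3},&p\ge2,\\ (4\pi q^2)^{-1},&p=1.\end{cases} \tag{18}$$

This suffices. Indeed $R(q)\to R(\infty)$, so nearly minimizing values of $\beta$ in (4) tend to $\beta_*$. Using those values for a lower bound and $\beta_*$ for an upper bound, we obtain from (18) that

$$R(q)-R(\infty)\sim\beta_*^{-2\nu-1}\{V(q/\beta_*)-V(\infty)\}.$$

Together with (5) and (6), this gives (8) and (9).

*Step 1. The cubic lower bound.* Take $z_0$ with $\check z_0\in C_c^\infty(-\infty,-1)$, and let $r_0=\operatorname{Re}z_0$. In (17) use $|1-\zeta|\ge1-\operatorname{Re}\zeta$ and

$$\zeta(\omega)=\frac dq\Big\{z_0(q(\omega-1))+\overline{z_0(-q(\omega+1))}\Big\}.$$

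The integrand is even. On $\omega>0$ the second term of $\zeta$ contributes less than any power of $1/q$.

Substitute $\omega=1+x/q$. Then $1-u=-dx_q/q$, where $x_q\to x$ and $(x_q)_-\le x_-$. Dominated convergence gives

$$\liminf q^3\{V(q)-V(\infty)\}\ge2d^2\int\{(x+r_0)_-^2-x_-^2-|z_0|^2\}dm.$$

By Lemma 6.2(i), $\int\kappa\bar z_0\,dm=0$. So the last integral equals

$$\int\Big[\big\{(x+r_0)_-^2-x_-^2+2x_-r_0\big\}+2\operatorname{Re}(g\bar z_0)-|z_0|^2\Big]dm.$$

The expression in braces vanishes at $r_0=0$, and its derivative in $r_0$ is bounded by $2|r_0|$. This form of the integral is therefore continuous in $z_0\in L^2$.

Let $z_0\to z$. By Lemma 6.2(ii) the integrand becomes
$$|\kappa-z|^2-x_-^2+2\operatorname{Re}(\kappa\bar z)-|z|^2=|\kappa|^2-x_-^2.$$
The lower limit is thus at least $2d^2M$.

*Step 2. Correcting the corners.* Let $\tau=\min(1,1/u)$, so that $1-u\tau=\lambda$. For a function $T$ put

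$$\mathcal E(T)=\int\omega^{2\nu}(|1-uT|^2-\lambda^2)dm=\int\omega^{2\nu}\{2\lambda u(1-\operatorname{Re}T)+u^2|\tau-T|^2\}dm. \tag{19}$$

Call $T$ Hermitian if $T(-\omega)=\overline{T(\omega)}$. Fix $\eta>0$. For any $p$ and all large $q$ we construct a Hermitian $T\in L^2$ such that

$$|T|\le1,\qquad T\text{ has lag }(1+2\eta)q,\qquad q^3\mathcal E(T)\to2d^2M. \tag{20}$$

Choose smooth compactly supported $\chi,\chi_0$ with values in $[0,1]$. Let $\chi$ be supported in $(1/2,3/2)$ and equal to 1 near 1. Let $\chi_0$ be even and equal to 1 on $[-2,2]$. Put

$$a(\omega)=\chi(\omega)\frac{1-\omega^{-d}}{\omega-1},\qquad\tau_0(\omega)=\tau(\omega)+a(|\omega|)(|\omega|-1)_+.$$

Both functions are smooth, with $a\ge0$, $a(1)=d$ and $\tau_0\le1$.

Let $g_q(x)=g(x)+C_0q^{-1}(1+ix)^{-1}$. For $q\ge C_0$ we have $|g_q|^2\le C_1/(1+x^2)$, where $C_1$ does not depend on $C_0$. Take $C_0=C_1\max a$. Define a Hermitian $T_1$ by

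$$T_1(\omega)=\tau(\omega)-q^{-1}a(\omega)g_q(x)-q^{-4}\chi_0(\omega),\qquad x=q(\omega-1),\quad\omega\ge0.$$

Since $\operatorname{Re}g\ge-x_+$, for $0\le\omega\le2$ and large $q$ we have

$$0<\operatorname{Re}T_1\le1-\frac{aC_0}{q^2(1+x^2)}-q^{-4},\qquad(\operatorname{Im}T_1)^2\le\frac{aC_0}{q^2(1+x^2)}.$$

Hence $|T_1|^2\le1-q^{-4}$ there. The same bound is immediate for $\omega>2$.

Next we show that for all $j$ and $l$, uniformly in large $q$,

$$|\check T_1^{(j)}(t)|\le C_{j,l}|t|^{-l},\qquad t\le-(1+\eta)q. \tag{21}$$

The function $T_1$ is the sum of $\tau_0-q^{-4}\chi_0$, of $-aG_q$, and of the Hermitian reflection of $-aG_q$, where $G_q(\omega)=q^{-1}(x_++g_q(x))$. The first term satisfies (21) because it is smooth and equals $|\omega|^{-d}$ for large $|\omega|$.

Since $x_++g=x+\kappa$, the function $G_q$ has lag $q$. Also $|G_q|\le C(1+|\omega|)$. Thus $G_q/(1+i\omega)^2$ is the transform of a function supported in $[-q,\infty)$, with $L^2$ norm bounded in $q$. The inverse transform of $aG_q$ is the convolution of that function with a fixed Schwartz function. This proves (21).

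Multiply $\check T_1$ by a translate of a fixed smooth step, rising from 0 to 1 on $[-(1+\eta)q-1,-(1+\eta)q]$. Call the transform of the result $T$. By (21), $|T-T_1|\le C_lq^{-l}(1+|\omega|)^{-l}$ for every $l$. The first two assertions of (20) follow for large $q$.

Finally, substitute $\omega=1+x/q$ in the positive half of (19). The terms containing $C_0$, $\chi_0$ or $T-T_1$ contribute $o(q^{-3})$. In particular, the term $2\lambda uaC_0q^{-2}/(1+x^2)$ contributes $O(q^{-4}\log q)$. By Lemma 6.2(iii) and dominated convergence,

$$q^3\mathcal E(T)\to2d^2\int(2x_-\operatorname{Re}g+|g|^2)dm=2d^2M.$$

*Step 3. The cubic upper bound.* Suppose first that $d$ is even, so that $u$ is a polynomial. Then $\hat k=D(1-uT)$ defines a kernel in $\mathcal K_{(1+2\eta)q}$ with $A(k)\le1$ and $\|k\|^2=V(\infty)+\mathcal E(T)$. Since $\eta$ is arbitrary, (18) follows.

Suppose $d$ is odd. Let $\theta$ be Hermitian with $|\theta|\le1$, and suppose that $\theta\operatorname{sgn}\omega$ has lag $q'$. Then $\hat k=D(1-uT\theta)$ has lag $(1+2\eta)q+q'$, satisfies $A(k)\le1$, and has $\|k\|^2=V(\infty)+\mathcal E(T\theta)$.

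The inequality $|1-w|^2\le2(1-\operatorname{Re}w)$, valid for $|w|\le1$, gives

$$(1-\operatorname{Re}T\theta)^{1/2}\le(1-\operatorname{Re}T)^{1/2}+(1-\operatorname{Re}\theta)^{1/2}.$$

Also $|\tau-T\theta|\le|\tau-T|+|\tau-\tau\theta|$. By (19) and Minkowski's inequality,

$$\mathcal E(T\theta)^{1/2}\le\mathcal E(T)^{1/2}+\mathcal E(\tau\theta)^{1/2}. \tag{22}$$

If $p\ge2$, the odd number $p+\nu$ is at least 3. Convolve $\operatorname{sgn}$ with an even Schwartz probability density whose transform is supported in $[-1,1]$, and call the result $\theta_0$. Take $\theta(\omega)=|\theta_0(\eta q\omega)|$, so that $q'=\eta q$. Since $1-|\theta_0|$ decreases rapidly,
$$\mathcal E(\tau\theta)=O(q^{-p-\nu-1})=O(q^{-4}).$$
Now (22) completes the proof of (18) for $p\ge2$.

*Step 4. The upper bound for $p=1$.* Here the corner at $\omega=0$ dominates. We use a continuous form of Landau's (1913) device of truncating a square root. Write

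$$\Omega(\omega)=(i\omega)^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-i\omega t})t^{-3/2}dt=U+W,$$

where

$$U=\frac1{2\sqrt\pi}\Big\{2+\int_0^1(1-e^{-i\omega t})t^{-3/2}dt\Big\},\qquad W=-\frac1{2\sqrt\pi}\int_1^\infty e^{-i\omega t}t^{-3/2}dt.$$

In the closed lower half plane $\operatorname{Re}U\ge\pi^{-1/2}$. So $e^{-i\omega}\overline{U(\bar\omega)}/U(\omega)$ is analytic there, of polynomial growth, and of modulus 1 on the real axis. By the Phragmén–Lindelöf principle it is bounded, and hence $\bar U/U$ has lag 1.

The function $\theta_1=i\operatorname{sgn}(\omega)\bar U/U$ is Hermitian and has modulus 1. It satisfies

$$|\omega|(1-\operatorname{Re}\theta_1)=|\Omega|^2-\operatorname{Re}(\Omega^2\bar U/U)=|W|^2-\operatorname{Re}(W^2\bar U/U).$$

The function $W^2\bar U/U$ belongs to $H^1$ of the lower half plane, so its integral is zero. Also $\int|W|^2dm=1/(8\pi)$. For $\theta(\omega)=\theta_1(q\omega)$, formula (19) and $|1-\theta|^2=2(1-\operatorname{Re}\theta)$ now give

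$$\mathcal E(\tau\theta)=2\int\min(|\omega|,1)(1-\operatorname{Re}\theta)dm\le\frac1{4\pi q^2}.$$

By Step 2 choose $T$ of lag $\eta q$ with $\mathcal E(T)=O(q^{-3})$. Then (22) yields
$$V((1+\eta)q)-V(\infty)\le\frac{1+o(1)}{4\pi q^2},$$
and $\eta$ is arbitrary.

*Step 5. The lower bound for $p=1$.* Let $\gamma\in C_c^\infty(-\infty,-1)$ be real, let $\epsilon>0$, and put $v=\hat\gamma(\omega)(\epsilon-i\omega)^{-1/2}$. This is a Schwartz function with $\check v$ supported in $(-\infty,-1)$. Apply (17) with $\zeta(\omega)=(2v-v^2)(q\omega)$.

The region $|\omega|>1/2$ contributes less than any power of $1/q$. On $|\omega|\le1/2$ the integrand is

$$-2\operatorname{Re}\zeta+2|\omega|(1-|1-\zeta|)-(|1-\zeta|-|\omega|)_-^2.$$

The last term is at most $\omega^2$ in absolute value and vanishes unless $|\omega|\le C/q$. Its integral is therefore $O(q^{-3})$. Since $\int\zeta\,dm=0$ and $|1-\zeta|=|1-v(q\omega)|^2$,

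$$\liminf q^2\{V(q)-V(\infty)\}\ge2\int|\omega|(2\operatorname{Re}v-|v|^2)dm.$$

As $\epsilon\to0$, the right side tends to

$$4\operatorname{Re}\int\Omega\hat\gamma\,dm-2\|\gamma\|^2=-\frac2{\sqrt\pi}\int_1^\infty\gamma(-t)t^{-3/2}dt-2\|\gamma\|^2.$$

Letting $\gamma(-t)\to-t^{-3/2}/(2\sqrt\pi)$ in $L^2(1,\infty)$ gives $1/(4\pi)$. This proves (18). □

PROOF OF PROPOSITION 4.1. Consider pairs $k,P\in\mathcal K_q$ with $P^{(p)}=\delta^{(\nu)}-k$. Equivalently,

$$f^{(\nu)}(0)=\int k(t)f(-t)dt+\int P(t)f^{(p)}(-t)dt\quad\text{for all }f\in W_2^p(-\infty,q].$$

By the reproducing property, one such pair is $k_q^s$ together with $(-1)^p(k_q^s)^{(p)}$ on $(-q,\infty)$. This pair is itself of the form $(f(-\cdot),f^{(p)}(-\cdot))$, so it is orthogonal to its difference from any other. It is therefore the unique minimizer in

$$\Gamma(q)=\min(\|k\|^2+\|P\|^2). \tag{23}$$

Put $X=D-\hat k=(i\omega)^p\hat P$. Completing the square,

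$$|\hat k|^2+|\hat P|^2=\frac{\omega^{2\nu}}{1+\omega^{2p}}+|X/H-D\bar H|^2.$$

Now $X/H$ is a polynomial times $\hat P$, and so has lag $q$. On $t<-q$ the inverse transform of $D\bar H$ agrees with $\check N_q$. The last term therefore has integral at least $\int|N_q|^2dm$.

Equality holds for $X=H(D\bar H-N_q)$. This choice has lag $q$ and gives square integrable $k$ and $P$. Formula (10) follows. □

PROOF OF THEOREM 4.2. Constants in this proof depend only on $\nu$. By (6) and (10), both $R(q)$ and $\Gamma(q)$ are bounded below by such a constant, and $\Gamma$ is nonincreasing.

For $t>0$, $h^{(\nu)}(t)$ is the integral of $DHe^{i\omega t}dm$ around the boundary of
$$\{|\omega|\le2p,\ \operatorname{Im}\omega\ge1/(2p^2)\}.$$
This region contains the poles, since $\operatorname{Im}\omega_j\ge1/p$. On the circular part, $|H|\le(1-1/2p)^{-p}\le2$. On the horizontal part, with $w=\operatorname{Re}\omega$, we have $|\omega-\omega_j|\ge(1-1/2p)|w-\omega_j|$ and $|\omega|^p\le2\max(1,|w|^p)$. So $|H|\le4$ there. It follows that

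$$|h^{(\nu)}(t)|\le Cp^{\nu+1}e^{-t/(2p^2)},\qquad|N_q|\le Cp^{\nu+3}.$$

By (10), $A(k_q^s)\le(1+\|N_q\|_\infty)^2\le Cp^{2\nu+6}$ for all $q$. By (23), $\|k_q^s\|^2\le\Gamma(q)$. Since $\beta_p<1$ and $\beta_p^{2d}=p^{-2\nu-8}$,

$$R(q)\le J(k^s_{q,\beta_p})\le\beta_p^{-2\nu-1}\Gamma(q)+Cp^{-2}\le\Big(1+C\frac{\log p}p\Big)\Gamma(q). \tag{24}$$

Conversely, let $P$ be associated with $k_q$ by Lemma 6.1. Splitting the frequency integral at $|\omega|=1$ gives
$$\|P\|^2\le A(k_q)/\pi+2\|k_q\|^2+2/\pi\le2R(q)+1.$$
Take $\beta=p^{1/2p}>1$ and apply (23) to $k_q^{[1/\beta]}\in\mathcal K_q$. We obtain

$$\Gamma(q)\le\beta^{2\nu+1}\big(\|k_q\|^2+p^{-1}\|P\|^2\big)\le\Big(1+C\frac{\log p}p\Big)R(q).$$

This and (24) prove the theorem. The case $q=\infty$ is included, since (23) then holds by pointwise minimization. □

PROOF OF THEOREM 4.3. The first integral in (10) tends to $1/((2\nu+1)\pi)$. By Theorem 4.2 it remains to show that

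$$\int_{ps}^\infty h^{(\nu)}(t)^2dt\to\frac1\pi\int_1^\rho\omega^{2\nu}d\omega. \tag{25}$$

Let $\Lambda=H'/H=-\sum_j\omega_j/\{\omega(\omega-\omega_j)\}$. On any set $|\omega|\ge c>1$ we have $|\Lambda^{(l)}|\le C_lp|\omega|^{-l-2}$. Convergence of Riemann sums gives, uniformly on such a set,

$$p^{-1}\Lambda(\omega)\to-iG(|\omega|),\qquad G(\omega)=\frac1{\pi\omega}\log\frac{\omega+1}{\omega-1}.$$

The function $G$ decreases from $\infty$ to 0 on $(1,\infty)$, and (11) says that $G(\rho)=s$.

Fix a small $\eta>0$ and choose even smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ be supported in $1<|\omega|<\rho$ and equal 1 on $1+\eta\le|\omega|\le\rho-\eta$. Let $\chi_2$ be supported in $|\omega|>\rho$ and equal 1 on $|\omega|\ge\rho+\eta$. We estimate the inverse transforms of $\chi_1DH$ and $\chi_2DH$ by integrating by parts, using

$$He^{i\omega t}=(it+\Lambda)^{-1}\partial_\omega(He^{i\omega t}).$$

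For $t\le ps$ and large $p$, we have $|it+\Lambda|\ge c(p+|t|)$ on the support of $\chi_1$. One integration by parts bounds the inverse transform of $\chi_1DH$ by $C/(p+|t|)$. Its squared norm on $t\le ps$ therefore tends to zero. By Parseval's relation, its squared norm on $t>ps$ tends to $\int\chi_1^2\omega^{2\nu}dm$.

For $t\ge ps$ and large $p$, we have $|it+\Lambda|\ge ct$ on the support of $\chi_2$. Each integration by parts gains a factor $C/(t|\omega|)$. Insert a smooth cutoff at infinity, integrate by parts $\nu+2$ times, and remove the cutoff. The inverse transform of $\chi_2DH$ is then seen to be $O(t^{-\nu-2})$, so its squared norm on $t>ps$ tends to zero.

Finally, $|H|\le1$ on the real line and $H\to0$ on $(-1,1)$. Hence the squared norm of $(1-\chi_1-\chi_2)DH$ has upper limit $O(\eta)$. Letting $\eta\to0$ proves (25). □

## REFERENCES

ARMSTRONG, T. B. and KOLESÁR, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quant. Econ.* **11** 1–39.

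CHENG, M.-Y., FAN, J. and MARRON, J. S. (1997). On automatic boundary corrections. *Ann. Statist.* **25** 1691–1708.

GAO, W. Y. (2018). Minimax linear estimation at a boundary point. *J. Multivariate Anal.* **165** 262–269.

GASSER, T. and MÜLLER, H. G. (1979). Kernel estimation of regression functions. *Lecture Notes in Math.* **757** 23–68. Springer, New York.

GASSER, T., MÜLLER, H. G. and MAMMITZSCH, V. (1985). Kernels for nonparametric curve estimation. *J. Roy. Statist. Soc. Ser. B* **47** 238–252.

GOLDENTAYER, L. and LIPTSER, R. (2002). On-line tracking of a smooth regression function. arXiv:math/0207044.

GOLUBEV, G. K. and PINSKER, M. S. (1984). Minimax extrapolation of functions. *Problems Inform. Transmission* **20** 99–111.

KASSAM, S. A. and POOR, H. V. (1985). Robust techniques for signal processing: a survey. *Proc. IEEE* **73** 433–481.

KHASMINSKII, R. and LIPTSER, R. (2002). On-line estimation of a smooth regression function. *Theory Probab. Appl.* **47** 541–550.

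LANDAU, E. (1913). Abschätzung der Koeffizientensumme einer Potenzreihe. *Arch. Math. Phys.* **21** 42–50, 250–255.

MESSER, K. and GOLDSTEIN, L. (1993). A new class of kernels for nonparametric curve estimation. *Ann. Statist.* **21** 179–195.

MÜLLER, H. G. (1991). Smooth optimum kernel estimators near endpoints. *Biometrika* **78** 521–530.

NUSSBAUM, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13** 984–997.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

SIDORENKO, A. and RIEDEL, K. S. (2018). Optimal boundary kernels and weightings for local polynomial regression. arXiv:1803.06044.

SION, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

VASTOLA, K. S. and POOR, H. V. (1984). Robust Wiener–Kolmogorov theory. *IEEE Trans. Inform. Theory* **30** 316–327.

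VENKAT, K., WEISSMAN, T., CARMON, Y. and SHAMAI, S. (2016). Information, estimation, and lookahead in the Gaussian channel. *IEEE Trans. Signal Process.* **64** 3605–3618.

WIENER, N. (1949). *Extrapolation, Interpolation, and Smoothing of Stationary Time Series.* Wiley, New York.

YOVITS, M. C. and JACKSON, J. L. (1955). Linear filter optimization with game theory considerations. *IRE Nat. Conv. Rec.*, Part 4, 193–199.
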